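# GENERIC WELL-POSEDNESS OF SYMMETRIC MINIMIZATION PROBLEMS WITH PAIR INTERACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the pair energy of $N$ identical particles in $R^d$, $d\ge2$. The potential ranges over a complete metric space of weighted $C^k$ perturbations of a potential of Lennard-Jones type. For radial potentials and $2\le k\le\infty$ we prove that a generic problem is well-posed modulo congruence for all $N$ if and only if $d=2$. In the plane, noncongruent equilibria of a generic potential even have different energies. For $d=3$, $N=6$, and for each $d\ge4$ and each sufficiently large $N$, uniqueness fails on a nonempty open set of potentials. In every dimension we obtain generic well-posedness for all $N$ in two other classes: continuous radial potentials, and even anisotropic $C^k$ potentials with $k\ge1$, the latter modulo translations, relabelings and inversion.

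2020 *Mathematics Subject Classification.* 49K40, 52C25, 74E15, 90C31.

*Key words and phrases.* Generic element, ground state, homometric configurations, pair potential, symmetry.

## 1. Introduction

Let $d,N\ge2$ and let $X_N$ be the set of configurations $x=(x_1,\dots,x_N)$ of distinct points of $R^d$. Fix $\varphi_0\in C^\infty(0,\infty)$ which tends to $\infty$ at $0$, tends to $0$ at $\infty$ and is negative near $\infty$. The Lennard-Jones potential $t^{-6}-t^{-3}$ is an example. Fix also a bounded positive smooth function $\mu$ with $\mu/\varphi_0\to0$ at $\infty$.

For $k\in\{0,1,\dots,\infty\}$ let $\mathcal A^k$ be the space of $C^k$ functions on $(0,\infty)$ whose derivatives of orders $0,\dots,k$ are bounded, with its usual complete metric. For $g\in\mathcal A^k$ put $\varphi_g=\varphi_0+\mu g$ and consider the problem

$$f_g(x)=\sum_{p<q}\varphi_g(|x_p-x_q|^2)\to\min,\quad x\in X_N.\tag{1.1}$$

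Critical points of $f_g$ are called *equilibria*. Two configurations are *congruent* if they differ by an isometry and a relabeling. A property is *generic* if it holds on a countable intersection of open everywhere dense sets.

Zaslavski [20, 21] proved that a generic lower semicontinuous function which is bounded below and invariant under a continuous involution $T$ has one orbit $\{x,T(x)\}$ of minimizers, and that its minimization is well-posed. His work extends the variational principle of [9] and is motivated by crystallography [13]. It allows all invariant perturbations of the objective function. In (1.1) only the interaction law may be perturbed, and such perturbations do not separate orbits. Indeed, noncongruent configurations can be *homometric*, that is, have the same multiset of distances [10, 15]. They then have equal energies for every $g$. We ask whether this obstruction survives for generic potentials.

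Boutin and Kemper [2] showed that a generic configuration of $N\ge d+2$ points is determined by its multiset of distances. This does not answer the question, since symmetric minimizers can persist under smooth perturbations of the potential. Cohn and Kumar characterized the configurations which are the unique minimizer of some potential [5], and pointed out noncongruent universally optimal configurations on spheres of high dimension [4]. Degenerate periodic ground states are studied numerically in [19]. For sticky discs, the values of $N$ with a unique minimizer are determined in [6]. For Lennard-Jones clusters, the lack of a proof of uniqueness is noted in [11].

We obtain four results.

- For generic even anisotropic potentials with $k\ge1$, the minimizers are $x$ and $-x$ up to translation and relabeling, for all $d$ and $N$ (Theorem 3.1).
- For $d=2$ and $k\ge1$, problem (1.1) is generically well-posed for all $N$, and every equilibrium is determined up to congruence by its energy (Theorem 4.1).
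- For $k=0$, problem (1.1) is generically well-posed for all $d$ and $N$ (Theorem 4.2).
- For $k\ge2$, uniqueness fails on an open set if $d=3$ and $N=6$, or if $d\ge4$ and $N$ is large (Theorem 7.1).

Theorems 4.1 and 7.1 give the dichotomy stated in the abstract. We do not decide the radial cases $k=1$, $d\ge3$, or the remaining individual values of $N$ for $k\ge2$, $d\ge3$.

The main step is a converse, in the plane, of the principle of symmetric criticality [14]: the only families of configurations which carry equilibria of generic potentials are those defined by a symmetry group. Configurations which are in equilibrium under all force laws were studied in [3, 12, 16]. Our families may have any number of parameters. The idea that a splitting of the tangent space forces linearity, used in Lemma 5.4, is suggested by a theorem of Van de Ven [18].

## 2. A generic variational principle

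Let $E$ be the set of pairs of indices, called *edges*, and let $H=\{v\in R^N:\sum v_p=0\}$. We regard elements of $H^r$ as centered $N$-tuples in $R^r$. For $e=\{p,q\}$ put $u_e=u_p-u_q$, which is defined up to sign until $e$ is oriented. Set

$$(u,v)=\sum_p\langle u_p,v_p\rangle,\qquad u*v=(\langle u_e,v_e\rangle)_{e\in E},\qquad \ell(u)=u*u.$$

The product $*$ identifies $R^E$ with the quadratic part of the polynomial algebra generated by $H$, so we may speak of divisibility. For subspaces $U,U'\subset H$, the span of their products is denoted by $U*U'$.

For $\omega\in R^E$ put $(L_\omega u)_p=\sum_q\omega_{pq}(u_p-u_q)$. We write $L_a$ when $\omega$ is the indicator of $a\subset E$. Then

$$\sum_e\omega_e(u*v)_e=(L_\omega u,v),\qquad\sum_e(u*v)_e=N(u,v).\tag{2.1}$$

Let $\mathcal C=\ell(X_N)$, a closed semialgebraic subset of $(0,\infty)^E$. Let $\mathcal C_r$ be the part which comes from configurations of affine dimension $r$. For $s=\ell(z)\in\mathcal C_r$, $z\in H^r$, let $U=U_s\subset H$ be the span of the coordinates of $z$. Then $\mathcal C_r$ is a manifold with tangent space $U*H$.

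The vector $s$ divides $E$ into *classes* of edges of equal length. Let $W$ be the space of vectors which are constant on classes, and let $P:R^E\to W$ be averaging over classes. Since $(\varphi_g'(s_e))_e\in W$, the configuration is an equilibrium if and only if

$$(\varphi_g'(s_e))_e\perp P(U*H).\tag{2.2}$$

A *stratum* is a connected submanifold $Z$ of some $\mathcal C_r$ on which the classes and $\dim P(U_s*H)$ are constant. Every semialgebraic subset of $\mathcal C$ is a finite union of strata [1]. On a stratum,

$$T_sZ\subset W\cap(U_s*H)\subset P(U_s*H).\tag{2.3}$$

We call $Z$ a *critical family* if these three spaces coincide. In this case $U_s*H$ is invariant under $P$, and

$$Z\text{ is open in }W\cap\mathcal C_r.\tag{2.4}$$

Indeed, by the implicit function theorem, $W\cap\mathcal C_r$ is contained near $s$ in a manifold of dimension $\dim(W\cap(U_s*H))=\dim Z$.

We use the following hypothesis on $d$ and $N$.

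**(H)** If $\sigma$ is a permutation of $E$ and both $Z$ and $\sigma Z$ are critical families, then $s$ and $\sigma s$ represent congruent configurations for some $s\in Z$.

**Theorem 2.1.** *Let $k\ge1$.*

(i) *If a semialgebraic set $\mathcal S\subset\mathcal C$ contains no critical family, then for a generic $g\in\mathcal A^k$ no equilibrium $x$ has $\ell(x)\in\mathcal S$.*

(ii) *If (H) holds, then for a generic $g\in\mathcal A^k$ any two equilibria with equal energies are congruent.*

*Proof.* Both $\mathcal S$ and the set of noncongruent pairs are countable unions of compact sets. The functions $g$ for which the assertion fails within one such compact set form a closed set. We show that it has no interior points.

Smooth functions are dense in $\mathcal A^k$, and on a compact interval we can add to $\varphi_g$ any small polynomial $\psi$ of degree less than $4|E|$. It is therefore enough to show, for smooth $\varphi$, that the assertions hold for $\varphi+\psi$ for almost every such $\psi$.

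The values and first derivatives of $\psi$ at $2|E|$ distinct points are independent linear functions of $\psi$. Suppose that each point of a manifold $Z$ imposes $m>\dim Z$ independent affine conditions on $\psi$, which depend smoothly on the point. Then the polynomials which satisfy them at some point form a null set, being the projection of a manifold of smaller dimension. By (2.2) and (2.3), this proves (i).

Consider pairs $(s,s')$ which are not homometric. Stratify them as above, forming the classes in two disjoint copies of $E$. The equilibrium conditions have rank $\dim P((U_s*H)\oplus(U_{s'}*H))$, which is at least the dimension of the stratum. Equality of energies is a nontrivial condition on the values of $\psi$, hence an additional independent condition. So these pairs contribute a null set.

Finally, for each $\sigma$ divide the set of $s\in\mathcal C$ such that $\sigma s\in\mathcal C$ is not congruent to $s$ into finitely many pieces $Z$, with both $Z$ and $\sigma Z$ strata. By (H), one of the two is not critical. So these pairs also contribute a null set. Theorem 2.1 is proved. $\square$

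Let $\rho(x,y)$ be the distance from $x$ to the set of configurations congruent to $y$. Following [9, 21], we call the minimization of $f_g$ *well-posed* if two conditions hold.

(1) There is a minimizer $x_g$, and all minimizers are congruent.

(2) For each $\epsilon>0$ there are $\delta>0$ and a neighborhood $\mathcal V$ of $g$ such that $h\in\mathcal V$ and $f_h(y)\le\inf f_h+\delta$ imply $\rho(y,x_g)\le\epsilon$ and $|f_h(y)-f_g(x_g)|\le\epsilon$.

**Lemma 2.2.** *If $g_j\to g$ and $f_{g_j}(y^j)-\inf f_{g_j}\to0$, then, after translations, a subsequence of $y^j$ converges to a minimizer of $f_g$. In particular minimizers exist, and (1) implies (2).*

*Proof.* Since $f_{g_j}\to f_g$ uniformly, the sequence is minimizing for $f_g$. Its distances are bounded away from zero. Let $m_N=\inf f_g$ and use induction on $N$, with $m_1=0$. If the diameters are unbounded, a subsequence splits into two groups which move infinitely far apart. Then $m_N\ge m_i+m_{N-i}$ for some $0<i<N$. But minimizers with $i$ and $N-i$ points, placed far apart, give $m_N<m_i+m_{N-i}$, since $\varphi_g$ is negative near $\infty$. Lemma 2.2 is proved. $\square$

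## 3. The first generic result

Let $T(x)=-x$. Denote by $\mathcal A^k_T$ the space of even $C^k$ functions on $R^d\setminus\{0\}$ with bounded derivatives of orders $0,\dots,k$. In this section only,

$$f_g(x)=\sum_e\big(\varphi_0(|x_e|^2)+\mu(|x_e|^2)g(x_e)\big),\quad g\in\mathcal A_T^k.$$

**Theorem 3.1.** *Let $k\ge1$. For a generic $g\in\mathcal A_T^k$ and every $N$, two equilibria with equal energies differ only by a translation, a relabeling and possibly $T$. The minimization of $f_g$ is well-posed modulo these transformations.*

We need a one-dimensional lemma. Consider any partition of $E$ into classes, with averaging operator $P$, and a nonzero $x\in H$ such that $|x_e|$ is constant on classes. The level sets of $x$ are called its *levels*. Orient the edges so that $x_e\ge0$. Let $F(x)$ consist of all $v\in H$ which are constant on levels and for which $v_e$ is constant on classes.

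Call $x$ *admissible* if $P(x*H)\subset x*F(x)$. Equivalently, there is a projection $\pi:H\to F(x)$ such that $(\pi v)_e$ is the mean of the differences of $v$ over the class of $e$ whenever $x_e\ne0$.

Call $x$ *free* if $F(x)$ consists of all centered functions of $x$. Call it *odd* if its values, with multiplicities, are symmetric about $0$ and $F(x)$ consists of all odd functions of $x$.

**Lemma 3.2.** (i) *An admissible $x$ is free or odd.*

(ii) *Let $x,x'$ be admissible for two partitions. Suppose that a permutation $\sigma$ of $E$ maps $\ell(x)$ to $\ell(x')$, and maps a neighborhood of $\ell(x)$ in $\ell(F(x))$ onto a neighborhood of $\ell(x')$ in $\ell(F(x'))$. Then there is a relabeling $\tau$ such that $\tau F(x)=F(x')$ and $\sigma\ell(v)=\ell(\tau v)$ for all $v\in F(x)$.*

*Proof.* We work modulo constants. Let the levels have sizes $n_1,\dots,n_j$ from bottom to top. Changing the sign of $x$, assume that $n_j\le n_1$.

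A nondecreasing function $w$ of $x$ with $\max w_e=1$ is a convex combination of unit steps. A step with $m$ indices below it has edge sum $m(N-m)$. Hence

$$\sum_ew_e\ge n_j(N-n_j).\tag{3.1}$$

Equality holds only for the top step $w^+$ or, if $n_1=n_j$, for convex combinations of $w^+$ and the bottom step $w^-$.

The longest edges form a union of classes. Thus $w=\pi w^+$ is nondecreasing, has $\max w_e=1$ and gives equality in (3.1). So $w=\alpha w^++(1-\alpha)w^-$.

If $w=w^+$, a class which reaches the top consists of edges from the top to a single level. Then $\pi$ fixes every function of $x$, and $x$ is free.

Otherwise $j\ge3$, $n_1=n_j$ and $\alpha<1$. For an edge from the top to an intermediate level, $w_e=\alpha$ is the fraction of its class which reaches the top. So $\alpha>0$. The other edges of this class also have $w_e=\alpha$, and must join the bottom to an intermediate level. Hence $\alpha=1/2$. It follows that every class containing an edge of either kind contains equally many of both kinds. The levels and their sizes are therefore symmetric, and $\pi$ takes each function of $x$ to its odd part. This proves (i).

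In both cases we have the following identity of measures on the dual of $F(x)$:

$$\sum_ew_e\,\delta_{(v\mapsto v_e)}=n_j\sum_{p\text{ below the top}}\delta_{(v\mapsto v_{\rm top}-v_p)}.\tag{3.2}$$

In (ii), taking square roots near $x$ gives a linear bijection $\iota:F(x)\to F(x')$ with $(\iota v)_{\sigma e}=v_e$. It preserves monotonicity, $\max v_e$ and $\sum v_e$. The function $w$ is an extreme point of the set of elements of $F(x)$ which give equality in (3.1). Hence $\iota w$ is the corresponding function for $x'$ or, up to sign, for $-x'$. Also $n_j\le N/2$ is the same on both sides.

By (3.2), the functionals $v_{\rm top}-v_p$ on the two sides agree with multiplicities, up to a common sign. Thus $\iota=\pm\tau$ for a relabeling $\tau$. Lemma 3.2 is proved. $\square$

*Proof of Theorem 3.1.* We argue as in Theorem 2.1, adding even polynomials on $R^d$ of sufficiently high degree.

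For a pair $(x,y)$ of centered configurations, divide the edges of both into classes according to their difference vectors up to sign. Orient each class so that these vectors agree. The pairs with a given oriented partition form an open subset of $G^d$ for a subspace $G\subset H\oplus H$. Let $m\ge\dim G$ be the rank of the map which takes $(u,v)\in H\oplus H$ to the class means of its differences.

The equilibrium conditions have rank $dm$. Equality of energies is a further condition unless each class has equally many edges from $x$ and from $y$. Outside a null set of polynomials, we may therefore assume that this holds and that $m=\dim G$.

Choose a linear functional $\xi$ which is injective on each configuration. Since $m=\dim G$, the class means of any $(u,0)$ or $(0,v)$ are the differences of an element of $G$. Thus $\xi(x)$ and $\xi(y)$ are admissible, and $G$ is the graph of a bijection $F(\xi(x))\to F(\xi(y))$ which preserves the differences class by class. By Lemma 3.2 and linearity, this bijection is $\pm\tau$. Hence $y=\pm\tau x$.

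Lemma 2.2 holds here with the same proof. Intersecting over $N$ completes the proof of Theorem 3.1. $\square$

## 4. The second and third generic results

We return to the radial problem (1.1).

**Theorem 4.1.** *Let $d=2$ and $1\le k\le\infty$. For a generic $g\in\mathcal A^k$ the following assertions hold for every $N$.*

(i) *Equilibria of $f_g$ with equal energies are congruent.*

(ii) *If two edges of an equilibrium $x$ have equal lengths, then a symmetry of $x$ maps one to the other, unless one of them is a side of a regular hexagon contained in $x$ together with its center.*

(iii) *The minimization of $f_g$ on $X_N$ is well-posed.*

**Theorem 4.2.** *Let $d\ge2$. For a generic $g\in\mathcal A^0$, the minimization of $f_g$ on $X_N$ is well-posed for every $N$.*

## 5. Auxiliary results for Theorem 4.1

Let $d=2$, $N\ge4$, let $Z\subset\mathcal C_r$ be a critical family, and let $s=\ell(z)\in Z$, $z\in H^r$. We identify $R^2$ with $\mathbb C$. Put

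$$J=J_s=W\cap(U_s*U_s).$$

Call $u\in H^r$ a *velocity* at $z$ if $z*u\in W$. The velocities are the initial derivatives of curves $z(\lambda)$ with $z(0)=z$ and $\ell(z(\lambda))\in Z$. By (2.1),

$$\{L_\omega z:\omega\in W\}=\{v:P(z*v)=0\}^\perp,\quad\text{and this space has dimension }\dim Z.\tag{5.1}$$

Direct expansion gives, for centered $u,v,w$,

$$(L_{u*v}w)_p=N\langle u_p,v_p\rangle w_p+(u,v)w_p+\sum_q\big(\langle u_p,v_q\rangle+\langle v_p,u_q\rangle-\langle u_q,v_q\rangle\big)w_q.\tag{5.2}$$

**Lemma 5.1.** (i) *Every velocity $u$ satisfies $(1-P)\ell(u)\in U*H$.*

(ii) *$P(U*U)=J$. In particular, $\dim J$ is constant on $Z$.*

(iii) *If $\sigma Z$ is a critical family, then $J_{\sigma s}=\sigma J_s$.*

(iv) *If $r=2$ and $\dim J=1$, then the coordinates of each velocity $u\notin\mathbb Cz$ are linearly independent modulo $U$.*

*Proof.* The acceleration of $\ell(z(\lambda))$ lies in $W$ and equals $2\ell(u)$ modulo $U*H$. This gives (i).

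The sum of squares $\ell(u)$ belongs to $U*H$ if and only if $u\in U^r$. Therefore $J$ consists exactly of the tangent vectors of curves in $Z$ whose acceleration at $s$ is tangent to $Z$. This gives (iii).

For $v\in H^r$ write $P(z(\lambda)*v)=z(\lambda)*v(\lambda)$ with $v(\lambda)$ smooth. Differentiation gives $P(u*v)\equiv u*v(0)$ modulo $U*H$. Take $v\in U^r$ and choose the velocity $u$ so that $z*u=P(z*v)$. Then $v(0)-u$ is an infinitesimal rotation of $z$. Hence $\ell(u)\equiv P(u*v)\equiv0$, so $u\in U^r$. This proves (ii), since the rank of a continuous family of projections is constant.

In (iv), write $z=(x,y)$ and suppose, after a rotation, that the first coordinate $u^1$ lies in $U$. By (ii), $P\ell(x(\lambda))=c(\lambda)\ell(z(\lambda))$ with $c>0$. Differentiating, we obtain $z*u\in U*U$. Thus $z*u\in J=Rs$ and $u\in\mathbb Cz$. Lemma 5.1 is proved. $\square$

**Lemma 5.2.** *Let $r=1$ or $\dim J=3$. There is a space $F\supset U$ such that $Z=\ell(F^r)$ near $s$, and every injective $x\in U$ is admissible with $F(x)=F$. Thus $F^r$ consists of all centered configurations, or of all those with a given central symmetry.*

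*Proof.* The case $r=1$ is immediate. If $\dim J=3$, the vectors $z_e$ in a class agree up to signs, which are locally constant on $Z$. These relations define $F$, and $Z=\ell(F^2)$ locally by (2.4).

Rotate so that $z=(x,y)$ with $x$ proportional to the given element of $U$. It suffices to show that $P(x*H)\subset x*H$.

If there is $v\in F\setminus U$, then $P(x*H)\subset x*H+(y+\lambda v)*H$ for all small $\lambda$. A quadratic polynomial which has infinitely many nonproportional divisors modulo $x$ is zero modulo $x$. This gives the claim.

If $F=U$, then $T_sZ=U*U$. Let $\alpha_e$ be the class mean of the differences of some $v\in H$. Then $x_e\alpha_e=A(z_e)$ and $y_e\alpha_e=B(z_e)$ for quadratic forms $A,B$ on $R^2$. The cubic $yA-xB$ vanishes on all $z_e$. Four or more noncollinear points determine at least four directions, so the cubic is zero and $x$ divides $A$.

The last assertion follows from Lemma 3.2. Lemma 5.2 is proved. $\square$

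**Lemma 5.3.** *Let $\dim J=2$. For $s$ in an open dense subset of $Z$ we can rotate $z=(x,y)$ so that $J$ is spanned by $\ell(x),\ell(y)$ and both $x,y$ are admissible. The spaces $F=F(x)$ and $G=F(y)$ are orthogonal, and $Z=\ell(F\times G)$ near $s$. After possibly exchanging $x$ and $y$, one of the following holds.*

(I) *$x$ is free, $z$ is symmetric under $y\mapsto-y$, and $F\times G$ consists of all centered configurations with this symmetry.*

(II) *$x$ and $y$ are odd, $z$ is symmetric in both axes, and $F\times G$ consists of all configurations with these symmetries.*

*Proof.* Diagonalizing a quadratic form gives $x$ and $y$, which depend continuously on $s$. Take $s$ near which the sets $\{e:x_e=0\}$ and $\{e:y_e=0\}$ are constant. Then $Z=\ell(F\times G)$ locally and $T_sZ=x*F+y*G$. Also $x\notin G$ and $y\notin F$, because $x*y\notin W$.

*Step 1: admissibility.* By symmetry it suffices to prove $P(x*H)\subset x*H$. If $\dim G\ge2$, we vary $y$ as in Lemma 5.2. If $G=Ry$, then $P(x*v)=x*v'+c\ell(y)$, and an edge with $x_e=0$ forces $c=0$.

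There remains the case $G=Ry$, $x_1<\dots<x_N$. Then $\{1,N\}$ is a class. Let $b$ be the class of whichever of $\{1,N-1\}$, $\{2,N\}$ has the larger $|x_e|$. It contains no edges other than these two.

Suppose that $F=Rx$. By (5.1), $L_bz=\lambda z+\lambda'L_{\{1,N\}}z$. We may assume that $\{1,N-1\}\in b$. Evaluation at $N-1$ gives $\lambda\ne0$ and $z_1=(1-\lambda)z_{N-1}$. If $\{2,N\}\notin b$, then $z_p=0$ for $1<p<N-1$, and the centered configuration $z$ is collinear. If $\{2,N\}\in b$, then $z_N=(1-\lambda)z_2$ and $z_p=0$ for $2<p<N-1$. As $z$ is centered and noncollinear, $\lambda=2$. The equality $x_{N-1}-x_1=x_N-x_2$ now gives $x_{N-1}=x_N$. Both cases are impossible.

Thus $\dim F\ge2$, and varying $x$ gives $P(y*H)=R\ell(y)$. By (2.1), every class $a$ with $y_e\ne0$ satisfies

$$L_ay=\lambda_ay,\quad\lambda_a>0.\tag{5.3}$$

If $y_1\ne y_N$, then (5.3) shows that $y$ is supported on $\{1,N\}$, and then (5.3) fails for $b$. So $y_1=y_N$.

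Among the edges with $y_e\ne0$, take one with the largest $|x_e|$. Its class consists of at most two edges, of the form $\{1,q\}$ and $\{p,N\}$. By (5.3), both occur, $y_p=y_q$, and $y$ is supported on $\{1,p,q,N\}$. The values $y_1,y_p$ are nonzero and have opposite signs.

Suppose that $y$ has a zero. Among the edges joining a zero to a nonzero value, take one with the largest $|x_e|$. Comparing $|y_e|$, we see that all edges of its class are of this kind. By maximality they end at $1$ or $N$. The class misses $p$, contrary to (5.3).

Hence $N=4$, and $z$ is a trapezoid symmetric under $x\mapsto-x$. Its classes are the orbits of this reflection, so again $P(x*H)\subset x*H$.

*Step 2: symmetry.* Let $\pi,\pi'$ be the projections associated with $x,y$. For $v\in F$ and $u\in H$ we have $P(v*u)=v*\pi u$. By (2.1), $\pi$ is the orthogonal projection and $L_\omega F\subset F$ for $\omega\in W$. The same holds for $G$.

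The identity $x*\pi y=y*\pi'x$ gives $\pi'x\in Rx\cap G=\{0\}$. Varying $x$ in $F$, we get $F\perp G$. Now (5.2), applied to $L_{w*w}v$ and $L_{v*v}w$, gives

$$(w_p^2v_p)_p\in F+R,\qquad(v_p^2w_p)_p\in G+R\qquad(v\in F,\ w\in G).\tag{5.4}$$

Suppose that $x$ is free. By (5.4), $|y|$ is constant on each level of $x$. Each element of $G$ has sum zero on each such level, since $F\perp G$. So every level is a point with $y=0$ or a pair of mirror images, and $G$ consists of the odd functions of $y$. If $y_p=y_q\ne0$ for some $p\ne q$, then (5.4) gives $|v_p|=|v_q|$ for all $v\in F$. Then $x$ has two levels of equal size, $z$ is a rectangle and (II) holds. Otherwise (I) holds.

If neither $x$ nor $y$ is free, both are odd and have at least three levels. For $\xi>0$ apply (5.4) to the function $v$ equal to $\operatorname{sgn}x$ on $\{|x|=\xi\}$ and to zero elsewhere. The additive constant vanishes, so $|y|$ is constant on $\{|x|=\xi\}$. The same holds with $x$ and $y$ exchanged.

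If $|y|=\eta>0$ on this set, it coincides with $\{|y|=\eta\}$. On it, $\operatorname{sgn}x$ and $\operatorname{sgn}y$ have zero sums and are orthogonal. Hence it consists of all four points $(\pm\xi,\pm\eta)$. The points on the axes are symmetric as well, and (II) holds. Lemma 5.3 is proved. $\square$

In the next three lemmas, $r=2$ and $\dim J=1$.

**Lemma 5.4.** *There is a real linear space $\mathcal X\subset H^2$ containing $z$ such that $Z=\ell(\mathcal X)$ near $s$ and:*

(a) *$u*v\in W$ and $L_\omega u\in\mathcal X$ for $u,v\in\mathcal X$, $\omega\in W$;*

(b) *no nonzero element of $\mathcal X$ is collinear;*

(c) *either $i\mathcal X=\mathcal X$ or $i\mathcal X\perp\mathcal X$.*

*Proof.* Let $t\in Z$ be near $s$ and not proportional to $s$. Then $U_s\cap U_t=\{0\}$. To see this, represent a multiple of $t$ by $z_t$ near $z$ with $z_t-z\perp\mathbb Cz$. If the claim failed along a sequence $t\to s$, a limit of the normalized differences $z_t-z$ would contradict Lemma 5.1(iv).

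Consequently $U_s*U_t=(U_s*H)\cap(U_t*H)$ is invariant under $P$. So $P(z*z_t)=z*u$ for a velocity $u\in U_t^2$, which is nonzero by (2.1). Lemma 5.1 gives

$$(1-P)\ell(u)\in(U_s*H)\cap(U_t*U_t)=\{0\}.$$

Thus $\ell(u)\in J_t$, and after scaling $\ell(u)=t$. By (2.4), $\ell(z+\lambda u)\in Z$ for small real $\lambda$.

Let $P(z*v)=0$. For small $\lambda\neq0$, the quadratic polynomial $P(u*v)=\lambda^{-1}P((z+\lambda u)*v)$ vanishes where both coordinates of $z+\lambda u$ vanish. These subspaces fill an open part of the irreducible quadric $(iz)*u=0$. Hence $P(u*v)$ is a multiple of $(iz)*u$.

If $(iz)*u\notin W$, this multiple is zero. If $(iz)*u\in W$, every rotation of $u$ is a velocity, and we may choose $u\perp iz$ from the start. In either case (2.1) gives $(u,v)=0$. By (5.1), $u$ belongs to $\mathcal X_0=\{L_\omega z:\omega\in W\}$.

Thus $\ell(\mathcal X_0)$ contains a neighborhood of $s$ in $Z$. The algebraic set $\{u\in\mathcal X_0:\ell(u)\in W\}$ then has dimension $\dim Z=\dim\mathcal X_0$, so it equals $\mathcal X_0$. Note that $z\in\mathcal X_0$ and $iz\perp\mathcal X_0$.

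At a point $u\in\mathcal X_0$ near $z$, the velocities form the space $\mathcal X_0\oplus Riu$, by dimension. The preceding argument, applied at $u$, shows that $L_\omega u$ is a velocity. Denoting classes modulo $\mathcal X_0$ by brackets, we have $[L_\omega u]\in R[iu]$.

If the map $u\mapsto[iu]$ has rank one, take $\mathcal X=\mathcal X_0\oplus Riz$. This space is complex, and its elements near $z$ are rotations of elements of $\mathcal X_0$. So (a) holds.

Otherwise take $\mathcal X=\mathcal X_0$. If $[iv]$ and $[iz]$ are independent, then $[L_\omega v]$ is parallel to $[iz]+\lambda[iv]$ for all small $\lambda\ne0$, and hence is zero. Such $v$ span $\mathcal X$, which proves (a). By (5.1), $\mathcal X=\{L_\omega u:\omega\in W\}\perp iu$ for $u\in\mathcal X$ near $z$. This gives (c).

In both cases (b) follows from Lemma 5.1(iv). Lemma 5.4 is proved. $\square$

The level sets of $u\in\mathcal X$ will be called its *clusters*. Let $M$ be averaging over the clusters. It is the projection onto the kernel of $L_{\{e:u_e=0\}}$, and hence is a polynomial in this operator. By (a), $M\mathcal X\subset\mathcal X$.

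Call $u$ a *polygon* if $M\mathcal X\subset\mathbb Cu$ and the nonzero values of $u$ are the vertices of a regular $n$-gon on the unit circle, $n\ge3$, each taken equally often.

**Lemma 5.5.** *For each nonzero $v\in\mathcal X$ there is a polygon which is constant on the clusters of $v$.*

*Proof.* Among the nonzero elements of $\mathcal X$ which are constant on these clusters, choose $u$ with the fewest values. From now on clusters are those of $u$. Put $\mathcal Y=M\mathcal X$. Each nonzero $w\in\mathcal Y$ separates the clusters, so $\dim\mathcal Y\le2$. By (b), $0$ is interior to the convex hull of $w$.

Call a cluster *central* if $\mathcal Y$ vanishes on it, and *outer* otherwise. There is at most one central cluster. Let $a$ be the set of edges which realize one nonzero distance of $w$. Then $L_a$ preserves $\mathcal Y$ and is positive definite on it, hence onto. Therefore *every nonzero distance of $w$ is attained at every outer point*. In particular, the outer points are ends of diameters, and so are vertices of the convex hull.

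*Three clusters.* Every nonzero $w\in\mathcal Y$ is an equilateral triangle, so $\mathcal Y\subset\mathbb Cu$. We must show that the clusters have equal sizes.

If they are not all singletons, then $z-Mz\ne0$. On $\ker M$ the operator $L_{\{e:u_e=0\}}$ is multiplication by the size of the cluster. Hence there is a nonzero $w\in\mathcal X\cap\ker M$ supported on clusters of one size. Put $h=M|w|^2$. Applying $M$ to $L_{w*w}u$ and using (5.2), we get $(h-\lambda)u=c$ with constants $\lambda,c\in\mathbb C$. The inner product with $iu$ shows that $\lambda$ is real. The three values of $u$ are pairwise nonparallel, so $c=0$ and $h$ is constant. Thus the support of $w$ meets all three clusters, and their sizes agree.

*More than three clusters.* On the unit sphere of $\mathcal Y$ consider

$$\sum_e|w_e|^4=N\sum_p|w_p|^4+2\|w\|^4+|\kappa|^2,\qquad\kappa=\sum_pw_p^2.\tag{5.5}$$

At a critical point, $L_{w*w}w$ is a real multiple of $w$. By (5.2),

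$$N|w_p|^2w_p+\kappa\bar w_p-c=\lambda w_p\tag{5.6}$$

for constants $c\in\mathbb C$, $\lambda\in R$. Hence $\operatorname{Im}(\kappa\bar w_p^2-c\bar w_p)=0$. We claim that the outer points lie on a circle about $0$.

If $\kappa=0$, then $c=0$ by (b), and the claim follows from (5.6). If $\kappa\ne0$, the points lie on a hyperbola or a pair of lines through $0$. Each line contains at most two outer points. On a hyperbola both branches contain outer points, since $0$ is interior to the hull. Of three points on one branch, the middle one lies in the triangle formed by the other two and any point of the other branch. Thus there are at most four outer points.

Suppose that there is a central cluster. Each $L_aw$ vanishes on it, so the outer points of any one radius have weighted sum zero. Hence they all have the same radius, or they form a parallelogram with unequal diagonals. The latter is impossible, since each outer point is an end of a diameter.

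Suppose that there is no central cluster. Then there are four points, and each distance is attained at all of them. Three distances would give a nonsquare rectangle, for which $L_aw$ is nonzero and collinear when $a$ corresponds to a side. So every nonzero element of $\mathcal Y$ has exactly two distances. There are only finitely many such shapes, whence $\mathcal Y\subset\mathbb Cw$ and $L_aw\in Rw$.

It follows that if a point has only one neighbor at a given distance, the line joining them passes through $0$ and is a diagonal. The two distance graphs are either two paths, or a matching and a four-cycle. Two paths would require four diagonals. So $w$ is a square centered at $0$, and the claim is proved.

Now (5.6) is an affine relation which holds at three noncollinear points, so $\kappa=0$. Hence all critical values of (5.5) agree. The function is constant, and the claim holds for every $w\in\mathcal Y$.

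If $\dim\mathcal Y=2$, the maps $w\mapsto w_p$ at the outer clusters are similarities with one ratio. Their differences are injective, so they have the same orientation. Thus $\mathcal Y\subset\mathbb Cu$ in either dimension, and $L_au\in Ru$.

Take $a$ to correspond to the least distance between outer points. The tangential component of the last relation shows that a point with a neighbor at this distance on one side has one on the other side. So the outer points form a regular polygon. The radial component shows that their clusters have equal sizes. Lemma 5.5 is proved. $\square$

**Lemma 5.6.** *Apart from at most one index, at which $\mathcal X$ vanishes, the indices split into sets $S$, called shells, with $\mathcal X=\bigoplus1_S\mathcal X$. Each shell is the support of a polygon $u_S$, and these polygons have the same number $n$ of vertices. One of the following holds.*

(Cyclic case.) *For all $S$, $|S|=n$ and $1_S\mathcal X=\mathbb Cu_S$.*

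(Dihedral case.) *The polygons have the same mirror lines. For each $S$, either $|S|=n$ and $1_S\mathcal X=Ru_S$, or $|S|=2n$ and $1_S\mathcal X=\{(\alpha\pm i\beta)u_S:\alpha,\beta\in R\}$, with one index of each sign over each vertex.*

*Thus $\mathcal X$ consists of all configurations with a given cyclic or dihedral symmetry.*

*Proof.* Lemma 5.1(ii) and (2.1) give the identity

$$\|v\|^2P\big((v_e^2)_e\big)=\Big(\sum_pv_p^2\Big)\ell(v)$$

for $v\in\mathcal X$ near $z$, and hence on all of $\mathcal X$. If some $\ell(v)_e$ is not a multiple of $\|v\|^2$, then the irreducible real polynomial $\|v\|^2$ divides $\sum v_p^2$. Otherwise all nonzero elements of $\mathcal X$ are similar. Since $\mathcal X$ contains a polygon, $\sum v_p^2=0$ on $\mathcal X$ in both cases.

By polarization, $\sum_q\langle u_p,v_q\rangle w_q=\frac12u_p\sum_q\bar v_qw_q$. Now (c) and (5.2) yield

$$(\langle u_p,v_p\rangle w_p)_p\in\mathcal X+\mathbb C\qquad(u,v,w\in\mathcal X).\tag{5.7}$$

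Let $u$ be a polygon. Suppose that $h$ is real and $hu+c\in\mathcal X$. Applying $M$, we see that $Mh+c\bar u$ is constant on the support of $u$. Its imaginary part gives $c=0$, and then $Mh$ is constant there.

By (5.7), the real functions $h$ on the support of $u$ with $hu\in\mathcal X$ therefore include all functions $\langle v_p,w_p\rangle$, $v,w\in\mathcal X$. They form an algebra with unit, because $hh'=\langle hu,h'u\rangle$. So they are exactly the functions which are constant on the blocks $S$ of a partition. Each block meets the outer clusters of $u$ equally often. Put $u_S=1_Su$.

For $v\in\mathcal X$ we have $v_p=(\alpha+i\beta_p)u_p$ on $S$, with $\alpha$ and $|\beta_p|$ constant. By (5.7), $1_Sv+c\in\mathcal X$ for some $c$. Apply $M$ and multiply by $\bar u$. The real part gives $c=0$. The imaginary part shows that $\beta$ has the same mean over each vertex.

Since $z$ is injective, $S$ has one or two indices over each vertex. In the first case $1_S\mathcal X$ is $Ru_S$ or $\mathbb Cu_S$. In the second case $\beta$ takes opposite nonzero values over each vertex for $v=z$. The constancy of $\langle v_p,z_p\rangle$ then gives the stated form of $1_S\mathcal X$.

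Let $A$ be the union of the shells constructed so far. If some nonzero $v\in\mathcal X$ vanishes on $A$, Lemma 5.5 gives a polygon $u$ which is constant on $A$. It vanishes there, since $1_Au$ is centered. We repeat the construction with this polygon. At the end $\mathcal X$ vanishes outside $A$, so at most one index remains.

Let $S\ne S'$, and let $a$ consist of the edges between them on which $\langle(u_S)_p,(u_{S'})_q\rangle$ is maximal. This maximum is positive, so $a$ is a level set of $u_S*u_{S'}\in W$. The degree of $a$ at $p\in S$ is $\langle(L_au_S)_p,(u_S)_p\rangle$, which is constant on $S$. The same holds on $S'$. Thus every vertex of either polygon is at the same angular distance $\theta$ from the other polygon.

If $1_{S'}\mathcal X=\mathbb Cu_{S'}$, rotate $u_{S'}$ so that $\theta=0$. This shows that the numbers of vertices agree. After a further small rotation, $1_SL_au_{S'}$ is a nonreal multiple of $u_S$. So $1_S\mathcal X=\mathbb Cu_S$, and we have the cyclic case.

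If no shell is of this type, then $1_SL_au_{S'}\in Ru_S$, and likewise with $S,S'$ exchanged. So the vertices of the two polygons coincide, or each vertex of either lies midway between adjacent vertices of the other. This is the dihedral case. Lemma 5.6 is proved. $\square$

## 6. Proofs of Theorems 4.1 and 4.2

**Lemma 6.1.** *For $d=2$, hypothesis (H) holds for every $N$.*

*Proof.* For $N\le3$, homometric configurations are congruent. Let $N\ge4$. Choose $s=\ell(z)\in Z$ so that the lemmas of Section 5 apply both at $s$ and at $\sigma s=\ell(z')$. Primes refer to $\sigma Z$. By Lemma 5.1, $J'=\sigma J$.

*Case 1: $\dim J=1$.* A collinear configuration has only one longest edge. Under a rotational symmetry of order at least three, every distance is repeated. Hence $r=r'$. If $r=1$, we apply Lemma 3.2(ii).

Let $r=2$. The forms $\ell(u)_e$ have the same span as the forms $\langle u_p,u_q\rangle$. By Lemma 5.6, they span all Hermitian forms on $\mathcal X$ in the cyclic case, and all real quadratic forms in the dihedral case. So $\ell(\mathcal X)$ is an injective linear image of the positive semidefinite matrices of rank at most one. The Zariski closure of a small neighborhood of $s$ in $Z$ is therefore $\pm\ell(\mathcal X)$. It follows that $\sigma\ell(\mathcal X)=\ell(\mathcal X')$.

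Passing to convex hulls, we obtain a linear isomorphism of two positive semidefinite cones. They have the same order, as chains of faces show. If the order exceeds one, they have the same field, by dimension. If it equals one, both spaces are complex by the construction in Lemma 5.4. Every linear automorphism of a real or complex positive semidefinite cone has the form $A\mapsto BAB^*$ or $A\mapsto BA^{\mathsf T}B^*$ [17]. Hence there is a linear or conjugate-linear bijection $\iota:\mathcal X\to\mathcal X'$ with $\ell(\iota u)=\sigma\ell(u)$.

By (2.1) and (5.5), $\iota$ preserves $\|u\|$ and

$$\sum_p|u_p|^4=\sum_S\|1_Su\|^4/|S|.$$

The local maxima of this function on the unit sphere are the elements supported on one shell. So $\iota$ matches the shells and preserves their sizes, dimensions and radii. In particular $n=n'$. For $u,v$ supported on different shells, the nonzero entries of $u*v$ are the nonzero numbers $-\langle u_p,v_q\rangle$. Hence $\iota$ preserves the least angle between their points.

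In the cyclic case we may assume, after a reflection, that $\iota$ is complex linear. Choose the polygons $u_S$ with common vertices. The polygons $\iota u_S$ then have common vertices too. So $\iota$ is a rotation followed by a relabeling.

In the dihedral case, give both configurations the same mirror lines. Each shell of $z$ has one point in a closed fundamental sector, at an angle $\theta_S\in[0,\pi/n]$. The numbers $|\theta_S-\theta_{S'}|$ are preserved by $\iota$. So is $\delta_S=\min(\theta_S,\pi/n-\theta_S)$. Indeed, it is zero if $|S|=n$, and otherwise the least nonzero distance of $1_Sz$ is $2\sin\delta_S$ times the radius.

Choose $S$ with the least $\delta_S$, and reflect the sectors so that $\theta_S=\delta_S$ in both configurations. Then all the angles agree. So $z$ and $\iota z$ are congruent.

For the other cases we use the following observation.

$(*)$ *If $\ell(v)\in J_s\cap J_t$, where $v\in H$, $t\in Z$ and $U_t\ne U_s$, then $\sigma\ell(v)=\ell(v')$ for some $v'\in U_{\sigma s}$.*

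Indeed, on a critical family $U$ and $J$ determine each other. Thus $U_{\sigma s}\ne U_{\sigma t}$, and the nonnegative vector $\sigma\ell(v)$ lies in the symmetric square of their intersection.

*Case 2: $\dim J=3$.* Here $\dim Z=2\dim F-1$, so $\dim F=\dim F'$. If $\dim F\ge3$, take $z=(x,y)$ with $x$ injective. Varying $y$, we can apply $(*)$ to every $v\in F$ near $x$, and likewise on the other side. Lemma 3.2(ii) gives $\sigma s=\ell(\tau x)+\ell(\tau y)=\ell(\tau z)$.

If $\dim F=2$, both configurations are parallelograms, together with their centers when $N=5$. The diagonals are the distances of multiplicity one. They determine the half-diagonals, and the remaining distances are the sides. So the configurations are congruent.

*Case 3: $\dim J=2$.* Suppose first that one configuration, say $z$, is of type (I) with $\dim F=1$. It is an isosceles trapezoid, and $\dim G=2$. By $(*)$, $\sigma\ell(x)$ is a square in $J'$, so we may assume that it is a multiple of $\ell(x')$. It has exactly two zero entries. Thus $x'$ has two levels of size two and is free, and $z'$ is an isosceles trapezoid with the same bases. The legs are the smallest of the remaining distances, so the trapezoids are congruent. We now exclude this case.

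We claim that $\sigma$ maps the rays of $\ell(x),\ell(y)$ to those of $\ell(x'),\ell(y')$. If both $F,G$, or both $F',G'$, have dimension at least two, this follows from $(*)$. Otherwise each configuration is of type (II), or of type (I) with only one pair off the axis. Each then has a horizontal and a vertical edge. The rays in question bound the cones of nonnegative vectors in $J$ and $J'$, and the claim follows.

Since $s=\ell(x)+\ell(y)$, after renaming we have $\sigma\ell(x)=\ell(x')$ and $\sigma\ell(y)=\ell(y')$. This also holds at all nearby points of $Z$. Lemma 3.2(ii) gives relabelings $\tau_1,\tau_2$ for the two coordinates, and after reflections $x'=\tau_1x$, $y'=\tau_2y$. In particular the types agree.

For $v\in F$ and $w\in G$,

$$\sum_ev_e^2w_e^2=N\sum_pv_p^2w_p^2+\|v\|^2\|w\|^2.$$

So $\sum v_p^2w_p^2$ is unchanged when $v,w$ are replaced by $\tau_1v,\tau_2w$. Let $w$ equal $\operatorname{sgn}y$ on $\{|y|=\eta\}$, $\eta>0$, and zero elsewhere. On this set $v_p^2$ is constant. We obtain $|v_p|=|(\tau_1v)_q|$ for all $v\in F$ whenever $|y_p|=|y'_q|=\eta$.

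Hence $x_p=x_q'$ in type (I), where $x$ has at least three levels, and $|x_p|=|x'_q|$ in type (II). The configurations therefore agree as sets off the axis $y=0$. The multiplicities of the values of $x$ determine the remaining points. Lemma 6.1 is proved. $\square$

*Proof of Theorem 4.1.* Assertions (i) and (iii) follow from Theorem 2.1(ii) and Lemmas 6.1 and 2.2.

Assertion (ii) is trivial for $N\le3$. For $N\ge4$, Lemmas 5.2, 5.3 and 5.6 show that an open part of each critical family comes from an open set of configurations in $R^r$ with a given finite symmetry group. Edges of equal length there have equal lengths for all configurations with this symmetry.

The orbits of points vary independently. So the squared length of an edge, as a quadratic form in these parameters, determines the orbits of its ends and their relative position up to symmetry, with one exception. A chord $|1-\zeta||z_p|$, where $\zeta$ is a rotation in the group, equals the radius $|z_p|$ when $\zeta$ has order six. This is the exception allowed in (ii).

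Thus the semialgebraic set on which (ii) fails contains no critical family, and Theorem 2.1(i) applies. Intersecting over $N$ completes the proof of Theorem 4.1. $\square$

We recall the theorem of Boutin and Kemper [2]: *if $N\ge d+2$, there is a nonzero polynomial $Q$ such that, whenever $Q(y)\ne0$, every configuration homometric to $y$ is congruent to $y$.* The next lemma also allows distances to be repeated. Related arguments appear in [8].

**Lemma 6.2.** *Let $N\ge d+2$. Suppose that $Q(y)\ne0$ and that the coordinates of $y$ are algebraically independent over the rationals. If every distance of $x\in X_N$ is a distance of $y$, then $x$ is congruent to $y$.*

*Proof.* The Cayley–Menger determinant of any $d+2$ points of $x$ vanishes. As a polynomial in the distinct squared distances which occur, it is nonzero, since it does not vanish when they all equal $1$. So the corresponding edges of $y$ have algebraically dependent squared lengths.

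In a minimal dependent set of edges, every vertex has degree at least $d+1$. Indeed, the squared distances from one point to at most $d$ others are algebraically independent over the coordinates of all the other points. Such a set has at least $\binom{d+2}2$ edges.

Thus any $d+2\ge4$ points of $x$ have distinct distances, so all distances of $x$ are distinct. Hence $x$ is homometric to $y$. Lemma 6.2 is proved. $\square$

Since $\mathcal C$ is closed in $(0,\infty)^E$, we have the following fact.

**(R)** If $D\subset(0,\infty)$ is finite, $\delta$ is small and all entries of $s\in\mathcal C$ are within $\delta$ of $D$, then rounding them to $D$ gives an element of $\mathcal C$.

*Proof of Theorem 4.2.* Fix $N$ and $\epsilon>0$. By Lemma 2.2, the functions $g$ whose set of minimizers has $\rho$-diameter less than $\epsilon$ form an open set. It suffices to show that this set is dense.

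Let $g\in\mathcal A^0$ and $\eta>0$. If $N\ge d+2$, take $y$ as in Lemma 6.2, close to a fixed minimizer and with $f_g(y)<\inf f_g+\eta$. If $N\le d+1$, let $y$ be a regular simplex whose squared side minimizes $\varphi_g$. Let $D$ be the set of squared distances of $y$, and replace $\varphi_g(t)$ by

$$\varphi_g(t)-\eta\max\{0,1-\operatorname{dist}(t,D)/\delta\}.$$

For small $\delta$ this changes $g$ by $O(\eta)$. A configuration with a squared distance farther than $\delta$ from $D$ now has greater energy than $y$. By (R) and Lemma 6.2, all minimizers approach the congruence class of $y$ as $\delta\to0$. Theorem 4.2 is proved. $\square$

## 7. The fourth result

**Theorem 7.1.** *Let $2\le k\le\infty$. Suppose that $d=3$ and $N=6$, or that $d\ge4$ and $N\ge N_0(d)$, where $N_0(d)$ is sufficiently large. Then there is a nonempty open set $\mathcal O\subset\mathcal A^k$ such that, for each $g\in\mathcal O$, the function $f_g$ has noncongruent minimizers on $X_N$. For $d\ge4$ the number of their congruence classes is also at least $2^{(d-2)(d-3)/2}/(d-1)!$.*

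We need three lemmas. The first adds stability to the construction of potential wells in [5].

**Lemma 7.2.** *Let $k\ge2$, let $D\subset(0,\infty)$ be finite and let $\nu:D\to R$. Let $\mathcal K$ be the set of minimizers of $\sum_e\nu(s_e)$ on $\mathcal C\cap D^E$. Assume that $\emptyset\ne\mathcal K\subset\mathcal C_d$. For each $\gamma>0$ there is a nonempty open set of $g\in\mathcal A^k$ with the following property. For every minimizer $y$, the vector $\ell(y)$ is within $\gamma$ of some $s\in\mathcal K$ and is fixed by all relabelings which fix $s$.*

*Proof.* Take $\delta$ as in (R) and a large constant $K$. Change $\varphi_0$ smoothly on the $\delta$-neighborhood of each $c\in D$, so that it equals $-K+\nu(c)+(t-c)^2$ near $c$ and has its only minimum on this neighborhood at $c$.

For large $K$, all squared distances of a minimizer lie in these neighborhoods. By (R), they lie in $D$. So the minimizers correspond exactly to $\mathcal K$.

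Near $s\in\mathcal K$, the energy on $\mathcal C_d$ is a constant plus the squared distance from $s$. This minimum is nondegenerate. After a perturbation which is small in $C^2$, a small ball about $s$ in $\mathcal C_d$ contains exactly one critical point. This point is fixed by each relabeling which fixes $s$. By Lemma 2.2, these balls contain all minimizers. Lemma 7.2 is proved. $\square$

For $j\ge3$ and $0<\epsilon<1/(j+1)$, an *$\epsilon$-cross* in $R^j$ is a set $\{\pm a_1,\dots,\pm a_j\}$ of unit vectors with $\langle a_p,a_q\rangle=\pm\epsilon$ for $p\ne q$. Every pattern of signs occurs, since the Gram matrix is positive definite. The squared distances lie in

$$D_\epsilon=\{2-2\epsilon,\ 2+2\epsilon,\ 4\}.$$

Congruent crosses differ by permutations and sign changes of the $a_p$. Hence there are at least $2^{(j-1)(j-2)/2}/j!$ congruence classes. There are always at least two, since the all-positive and all-negative patterns have different products around triangles. For $j=3$ these are two triangular antiprisms.

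**Lemma 7.3.** *For small $\epsilon$, six points in $R^3$ with squared distances in $D_\epsilon$, at most three of which equal $4$, form an $\epsilon$-cross.*

*Proof.* Let $A$ be the adjacency matrix of the edges of squared length $4$, and let $B$ be the matrix of signs of the other edges. For $v\in H$,

$$\Big|\sum_pv_px_p\Big|^2=v^{\mathsf T}(I-A-\epsilon B)v.\tag{7.1}$$

This form has a kernel of dimension at least two. There are finitely many pairs $(A,B)$, so we may assume that ours occurs for a sequence $\epsilon\to0$. A limit of planes in the kernels is a plane $K$ in the kernel of the form $I-A$ on $H$. Pairing the approximating vectors with $K$ shows that the form $B$ vanishes on $K$.

Each $v\in K$ satisfies $(I-A)v=c(1,\dots,1)$, and $c=0$ for some nonzero $v$. So $1$ is an eigenvalue of $A$. Among connected graphs with at most three edges, only a single edge has this eigenvalue. Adding the equations at the ends of such a component gives $c=0$ for all $v\in K$.

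Thus $K$ consists of centered combinations of indicators of isolated edges. As $\dim K=2$, there are three such edges. Since (7.1) vanishes on $K$, their midpoints coincide. Lemma 7.3 is proved. $\square$

Now let $d\ge4$, let $\epsilon\in(0,1/d)$ be rational and let $n=N-2(d-1)$. Choose algebraically independent numbers $t_1,\dots,t_n>2$ which differ pairwise by more than $2$. Set

$$D=D_\epsilon\cup\{t_\alpha^2+1\}_\alpha\cup\{(t_\alpha-t_\beta)^2\}_{\alpha<\beta}.$$

**Lemma 7.4.** *If $N\ge N_0(d)$, every configuration in $X_N$ with squared distances in $D$ is congruent to the union of an $\epsilon$-cross in $R^{d-1}\times\{0\}$ and the points $(0,t_1),\dots,(0,t_n)$.*

*Proof.* The Cayley–Menger determinant of any $d+2$ of the points vanishes identically in the $t_\alpha$. So no substitution for the $t_\alpha$ makes all their distances equal and nonzero. This excludes three possibilities for the edges among $d+2$ points:

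- all have one value in $D_\epsilon$;
- all have the form $t_\alpha^2+1$;
- all have the form $(t_\alpha-t_\beta)^2$, and the pairs $\{\alpha,\beta\}$ which occur form a bipartite graph.

By Ramsey's theorem, for large $N$ there is an arbitrarily large set of points whose edges have squared lengths $(t_{\alpha(e)}-t_{\beta(e)})^2$, $\alpha(e)<\beta(e)$. Order this set.

The theorem of Erdős and Rado [7] states that any function on the pairs of a sufficiently large ordered set is, on a subset of prescribed size, either constant or an injective function of the first point, of the second point, or of the pair. Apply it to $\alpha$ and then to $\beta$, obtaining a subset of large size $m$.

By the third exclusion, every $(d+2)$-subset contains edges with $\alpha(e)=\beta(e')$. For some fixed positions of $e,e'$, this equality holds for at least $c(d)m^{d+2}$ subsets. If one side depended on a point on which the other does not, it would hold for only $O(m^{d+1})$ subsets. So both sides depend on the same points.

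Since $\alpha(e)<\beta(e)$, the only possibility is that $\alpha$ and $\beta$ are injective functions of opposite ends of an edge, and that these functions agree at a positive fraction of the points. Hence there are seven points whose mutual distances are those of seven of the points $(0,t_\alpha)$. Move them to these positions.

Let $(u,\xi)\in R^{d-1}\times R$ be any other point. Its squared distances to two of the seven points involve at most four variables. Together with the positions of these two points, they determine $\xi$ and $|u|^2$ rationally. So one of the other five variables, say $t_\alpha$, does not occur in $\xi$ or $|u|^2$.

Since $(t_\alpha-\xi)^2+|u|^2\in D$, comparison of coefficients in $t_\alpha$ gives $(|u|^2,\xi)=(0,t_\beta)$ or $(1,0)$. Thus every point is one of the $n$ axial points or lies on the unit sphere of $R^{d-1}\times\{0\}$.

On this sphere the squared distances belong to $D_\epsilon$. Any $d$ unit vectors with inner products $\pm\epsilon$ are linearly independent. So the points on the sphere lie on at most $d-1$ lines through the origin. Since $N=n+2(d-1)$, all the axial points and a full cross are present. Lemma 7.4 is proved. $\square$

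*Proof of Theorem 7.1.* For $d=3$, apply Lemma 7.2 with $D=D_\epsilon$ and with $\nu$ the indicator of $\{4\}$, and put $j=3$. For $d\ge4$, apply it with the above set $D$ and $\nu=0$, and put $j=d-1$. Lemmas 7.3 and 7.4 describe $\mathcal K$. All patterns of signs occur in it, and noncongruent crosses give noncongruent configurations.

Take $\gamma$ small, let $g$ belong to the resulting open set, and let $y$ be a minimizer. The relabeling which exchanges opposite points of the cross is realized by an involutive isometry of $y$. Its $(-1)$-eigenspace is spanned by the $j$ independent differences of exchanged points. Hence, in suitable coordinates on $R^j\times R^{d-j}$, the configuration $y$ consists of pairs $(\pm a_p,h_p)$, $1\le p\le j$, and points $(0,b_l)$.

The squared distances which involve the $a_p$ are

$$4|a_p|^2,\qquad|a_p|^2+|h_p-b_l|^2,\qquad|a_p|^2+|a_q|^2+|h_p-h_q|^2\pm2\langle a_p,a_q\rangle,$$

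where each sign in the last expression occurs twice. Their multiset does not change if we change the signs of any off-diagonal entries of the Gram matrix $(\langle a_p,a_q\rangle)$, keeping it symmetric. For small $\gamma$ the new matrix is still positive definite, so it defines another minimizer in $R^d$.

In this way we obtain a minimizer near each congruence class in $\mathcal K$. For small $\gamma$ these minimizers are pairwise noncongruent. The count of crosses given above completes the proof of Theorem 7.1. $\square$
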